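# Structurally stable chattering in dimension three for minimum time problems with state constraints of orders one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum time problem for a smooth single-input affine system in dimension three, with a bounded control and two state constraints, of orders one and two. The analysis is local, near a corner where the second-order boundary arc meets the first-order boundary. Under nondegeneracy and strict complementarity assumptions, we attach to the corner two explicit invariants $K$ and $\theta>1$. If $1/2<K<\theta/(\sqrt\theta-1)$, then for an open set of end points, systems and constraints of the same orders, every optimal trajectory has infinitely many bang and boundary arcs, which accumulate geometrically at the corner. If $K>0$ lies outside the closure of this interval, the number of arcs is bounded near the corner. The phenomenon occurs for quadratic dynamics with bounds on two coordinates.

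**Keywords.** Geometric optimal control; state constraints; chattering; local synthesis.

## Introduction

This article deals with the problem
$$
\min t_f,\quad \dot x=F_0(x)+uF_1(x),\quad x\in\mathbb R^3,\quad |u|\le1,\quad c_1(x)\le0,\quad c_2(x)\le0, \tag{P}
$$
with $x(0)=x_0$ and $x(t_f)=x_f$, where $c_1$ has order one and $c_2$ has order two. Such a pair arises when an actuator variable and the quantity it drives are both bounded. In Cots's study of an electric vehicle [6], these are the current and the speed. He builds a synthesis of extremals by multiple shooting and homotopy on the bounds, and proposes the method for other problems.

That method requires finitely many arcs, as do the junction conditions of [12] and the second-order conditions of [3]. Moreover, the geometric analysis in [6] treats the constraints one at a time, and its local synthesis, taken from [5], covers the parabolic case. We ask whether finiteness holds when the two constraints interact.

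Earlier work suggests that it should. Without state constraints, small time-optimal trajectories in dimension three have a bounded number of arcs in the least degenerate bracket configurations [2, 15]. The Fuller phenomenon is structurally stable, but the classical results need a higher dimension [11, 17]; see also [4]. The classical examples of accumulating contacts have a constraint of order at least three [7, 14]; see [8] for recent work. For chains of integrators with box constraints, chattering needs at least four states, involves only one constraint and contains no boundary arc [16].

We show that finiteness fails for an open set of problems (P). At a corner satisfying the assumptions $\mathbf A_1$–$\mathbf A_3$ below, we define $K$ and $\theta$ from the boundary controls and the brackets of length at most three. The elliptic case is $K>0$. In that case, the two threshold values being left aside, the number of arcs is locally bounded if and only if $K$ does not satisfy
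$$
\frac12<K<K_+:=\frac{\theta}{\sqrt\theta-1}
$$
(Theorem 4.4). Inside this window, all optimal trajectories chatter for an open set of data and end points (Theorem 5.1). We know of no published example of this kind with one input, three states and constraints of order at most two.

The mechanism is the following. When $K>1/2$, an excursion away from the second-order boundary saves a time proportional to the cube of its length, so excursions tend to merge. Near the corner, the first-order constraint slows down any excursion that is long compared with its distance to the corner. When $K<K_+$, the best compromise is a geometric sequence of excursions.

Section 1 introduces the invariants and a normal form. Section 2 describes optimal trajectories between two contacts, and Section 3 solves a homogeneous model problem. The local synthesis is obtained in Section 4 and its stability in Section 5, which ends with an example.

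## 1. The corner and its invariants

### 1.1. Preliminaries

All data are smooth and $F_1\cdot c_2\equiv0$. We use the notation of [6]. Thus $F\cdot c$ is a Lie derivative, $F_{01}=[F_0,F_1]$, $F_{001}=[F_0,F_{01}]$, $F_{101}=[F_1,F_{01}]$, and $H_I=\langle p,F_I\rangle$. Arcs with $u=\pm1$ are written $\gamma_\pm$, and boundary arcs are written $\gamma_{c_1}$, $\gamma_{c_2}$.

A *contact* is a time at which the trajectory lies on
$$\Gamma:=\{c_2=F_0\cdot c_2=0\}.$$
Every interior time at which $c_2=0$ is a contact. An *excursion* is the part of a trajectory between two contacts, on whose interior $c_2<0$. A *corner* is a point $\bar x\in\Gamma$ with $c_1(\bar x)=0$.

### 1.2. Assumptions

All quantities in this subsection are evaluated at a corner $\bar x$.

**($\mathbf A_1$)** $F_0$ and $F_1$ are independent, $F_1\cdot c_1\neq0$, and $\nu:=F_1\cdot(F_0\cdot c_2)\ne0$.

Replacing $F_1$ by $-F_1$ if necessary, we take $\nu>0$. The boundary controls are $u_1:=-F_0\cdot c_1/F_1\cdot c_1$ and $u_2:=-F_0^2\cdot c_2/\nu$.

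**($\mathbf A_2$)** $-1<u_1<u_2<1$.

So neither boundary control saturates. The middle inequality says that $\ddot c_2<0$ along the arc $\gamma_{c_1}$ through $\bar x$, which is therefore admissible.

Since $F_{01}\cdot c_2=-\nu$, the vectors $F_0,F_1,F_{01}$ form a basis. Let $\bar p$ be the covector with $H_0=1$ and $H_1=H_{01}=0$, and put $\ddot\Phi_\pm:=H_{001}\pm H_{101}$.

**($\mathbf A_3$)** $\Lambda:=(1+u_2)\ddot\Phi_++(1-u_2)\ddot\Phi_->0$.

This is strict complementarity: the multiplier of $c_2$ along $\gamma_{c_2}$ is $\eta=-\Lambda/(2\nu)$, see [6]. The three assumptions are in force from now on.

**Definition 1.1.** The invariants of the corner are
$$
K:=-\frac{(1+u_2)\ddot\Phi_+}{2\Lambda},\qquad \theta:=\frac{(1+u_2)(1-u_1)}{2(u_2-u_1)}>1 .
$$

We have $K>0$ exactly when $\ddot\Phi_+<0<\ddot\Phi_-$, which is the elliptic case of [10]. The time reversal $(F_0,F_1)\mapsto(-F_0,-F_1)$ preserves $\nu,u_1,u_2,\ddot\Phi_\pm$ and changes the sign of $F_1\cdot c_1$. We therefore assume $F_1\cdot c_1<0$. For the other sign, all trajectories are to be read backwards.

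### 1.3. Normal form

**Lemma 1.2.** *There are coordinates $(s,y,z)$ centered at $\bar x$, with $s$ increasing along trajectories, in which (P) becomes the fixed end point problem*
$$
\min J=\int L(s,y,z)\,ds,\quad y'=z,\quad z'=w(s,y,z,u),\quad y\ge0,\quad \varphi:=z-g(s,y)\le0 .
$$
*Here $w$ is affine and strictly decreasing in $u$, $g(0,0)=0$, and $L=yL_1-z^2L_2$ with $L_1,L_2$ smooth. Put*
$$a=L_1(0),\quad \kappa=L_2(0),\quad A=w(0,-1),\quad B=-w(0,1),\quad b=g_s(0),\quad \omega=\tfrac1A+\tfrac1B .$$
*Then $a>0$, $B>0$, $0<b<A$, and*
$$
\omega\theta=\frac1b+\frac1B,\qquad \omega K=\frac\kappa a-\frac1{2B}. \tag{1}
$$

*Proof.* By $\mathbf A_1$, the set $\Gamma$ is locally a smooth curve, traced by the boundary arc of $c_2$ and not tangent to $F_1$. Choose a first integral $s_0$ of $F_1$ which equals the time along this arc. Put $s=s_0+\chi(s_0)c_2$, where $\chi$ is chosen so that $F_{01}\cdot s=0$ on $\Gamma$. Set
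$$f=F_0\cdot s,\qquad y=-c_2,\qquad z=(F_0\cdot y)/f .$$
The Jacobian matrix of $(s,y,z)$ in the basis $(F_0+u_2F_1,F_{01},F_1)$ is triangular and invertible.

We have $dt/ds=1+L$ with $L=1/f-1$. On $\Gamma=\{y=z=0\}$ we have $f=1$ and $F_1\cdot f=-F_{01}\cdot s=0$. This gives the form of $L$.

At the origin $w=\nu(u_2-u)$, so $A=\nu(1+u_2)$ and $B=\nu(1-u_2)$. Both $F_1\cdot z$ and $F_1\cdot c_1$ are negative, so $c_1\le0$ reads $z\le g(s,y)$. Differentiating along $\gamma_{c_1}$ gives $b=\nu(u_2-u_1)$.

Finally $\bar p=ds$, whence
$$H_{101}=-F_1^2\cdot f=-2\kappa\nu^2,\qquad H_{001}+u_2H_{101}=-F_{01}\cdot f=a\nu .$$
Thus $\Lambda=2a\nu$ and $\ddot\Phi_+=\nu(a-2\kappa B)$, and (1) follows. ∎

Below, $\delta>0$ is small and trajectories stay within $O(\delta)$ of $\bar x$. The letters $c,C$ without subscript denote positive constants independent of $\delta$. A competitor of duration $O(\delta)$ cannot leave the chart, so the minimizers of $J$ considered here are globally time optimal. Note that contacts occur only at $s\ge0$, and that
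$$
\varphi'=A-b+O(\delta)>0\ \text{ on }\gamma_-,\qquad \varphi'=-B-b+O(\delta)<0\ \text{ on }\gamma_+ . \tag{2}
$$

## 2. Geometric analysis between two contacts

In this section $K>0$. Then $M_+:=2\kappa B-a$ and $M_-:=2\kappa A+a$ are positive, and $M_++M_-=2\kappa(A+B)$.

### 2.1. Interior arcs

Where no state constraint is active, the maximum principle gives $(\lambda,q,P)\ne0$, with $\lambda\in\{0,1\}$, such that $u$ minimizes $H=\lambda L+qz+Pw$. So $u=\operatorname{sign}P$ when $P\ne0$. With $D:=-\lambda L_z-q$, the adjoint equations become
$$
P'=D-w_zP,\qquad D'=\lambda M+w_yP,\qquad M:=L_y-L_{sz}-zL_{yz}-wL_{zz}.
$$
For $u=\pm1$ we have $M=\mp M_\pm+O(\delta)$. Hence, on an arc $\gamma_\pm$ with $P(\sigma)=0$,
$$
P(\sigma+t)=(1+O(\delta))D(\sigma)\,t\mp(1+O(\delta))\,\lambda M_\pm\,t^2/2 . \tag{3}
$$
In particular, if $P$ vanishes at both ends of an arc $\gamma_\pm$ of length $\ell$, then $\lambda=1$ and
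$$
|D|=(1+O(\delta))M_\pm\ell/2\quad\text{at both ends.} \tag{4}
$$

The next lemma is classical [10, 15, 1]. We prove it because we need it for local minimizers.

**Lemma 2.1.** *On an interval where $y>0$ and $\varphi<0$, an optimal trajectory consists of at most three bang arcs.*

*Proof.* We may work on a compact subinterval. Let $m_\pm(s)>0$ be $\mp M$ evaluated along the trajectory with $u=\pm1$. These functions are Lipschitz, and
$$W=P^2+D^2+2\lambda m_+\max(P,0)+2\lambda m_-\max(-P,0)$$
satisfies $|W'|\le CW$ almost everywhere.

If $W$ vanishes somewhere, then $P\equiv D\equiv0$, $\lambda=1$ and $M=0$. The control is then smooth with values in $(-1,1)$. All $C^2$-small variations of $y$ are admissible, and Legendre's condition gives $L_{zz}\ge0$. This contradicts $\kappa>0$. Hence the zeros of $P$ are simple, and there are finitely many switchings.

Suppose $s_1<s_2<s_3$ are consecutive switchings, and put $\Delta=|D(s_2)|$. By (4), $\lambda=1$, $|D(s_i)|=(1+O(\delta))\Delta$, and
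$$s_{i+1}-s_i=(1+O(\delta))\,2\Delta/M_i,\qquad \{M_1,M_2\}=\{M_+,M_-\}.$$
Moving the three switchings produces a solution $(Y,Z)$ of the linearized system, in which $Z$ has arbitrary jumps $j_i$ at the $s_i$. The end point map is a submersion, since the intervals are short. On its kernel the second variation
$$
\Omega=\sum_{i=1}^3\frac{|D(s_i)|\,j_i^2}{2|w_u(s_i)|}+\int\big(H_{yy}Y^2+2H_{yz}YZ+H_{zz}Z^2\big)\,ds
$$
must be nonnegative; see [13].

The kernel contains a variation supported in $[s_1,s_3]$, with $Z=M_1+O(\delta)$ on the first arc, $Z=-M_2+O(\delta)$ on the second, and $Y=O(\Delta)$. Since $2|w_u|=A+B+O(\delta)$ and $H_{zz}=-2\kappa+O(\delta)$, it gives
$$
\frac{A+B}{\Delta}\,\Omega=M_1^2+(M_1+M_2)^2+M_2^2-2(M_1+M_2)^2+O(\delta)=-2M_1M_2+O(\delta).
$$
This is negative, a contradiction. ∎

### 2.2. Junctions with the first-order constraint

Consider an optimal trajectory with $y>0$ on an open interval $(\alpha,\beta)$. Let $E$ be the set of zeros of $\varphi$ in this interval.

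**Lemma 2.2.** *A maximal arc $\gamma_+$ on $[s_1,s_2]$, with $s_1>\alpha$, cannot be followed by an arc $\gamma_-$ on $[s_2,s_3]$ with $s_3\in E$.*

*Proof.* Suppose it is, and let $\bar u$ be the optimal control. Choose $\alpha<s_-<s_1<s'<s_2<s_+<s_3$. Consider the controls with values in $[\bar u(s),1]$ on $[s_-,s']$ and in $[-1,1]$ on $[s',s_+]$.

In the variables $(y,\varphi)$, the difference between such a trajectory and the optimal one solves a linear system with bounded coefficients. On $[s_-,s']$ the source term is nonpositive and acts only on $\varphi$. The $(\varphi,\varphi)$ entry of the resolvent is $1+O(\delta)$. So $\varphi\le0$ holds automatically on $[s_-,s']$, while on $[s',s_+]$ this constraint is inactive. The maximum principle without state constraints therefore applies to this class of controls.

It gives $P\ge0$ on $[s',s_2]$ and $P\le0$ on $[s_2,s_+]$. It also gives $P\le0$ almost everywhere on the part of $[s_-,s_1]$ where $\bar u<1$. Since the arc $\gamma_+$ is maximal, $P(s_1)\le0$. Thus $P$ vanishes at $s_2$ and at some point of $[s_1,s']$. Applying (4) and (3), and letting $s_+\to s_3$, we get
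$$M_-(s_3-s_2)\le(1+O(\delta))M_+(s_2-s_1).$$
On the other hand, $\varphi(s_1)\le0=\varphi(s_3)$ and (2) give
$$(A-b)(s_3-s_2)\ge(1+O(\delta))(B+b)(s_2-s_1).$$
These are incompatible, because $M_+/M_-<B/A<(B+b)/(A-b)$. ∎

**Proposition 2.3.**

1. *The set $E$ is an interval, possibly empty or a point. The trajectory has at most seven arcs on $(\alpha,\beta)$.*
2. *If $\beta>0$ is a contact and $E\neq\emptyset$, the part after $E$ is $\gamma_+\gamma_-$.*
3. *An excursion has the form $\gamma_-\gamma_{c_1}\gamma_+\gamma_-$. The boundary arc may be absent, and the first arc is absent exactly when $\alpha=0$.*

*Proof.* Apply Lemma 2.1 to the components of $(\alpha,\beta)\setminus E$. By (2), a component starting at a zero of $\varphi$ starts with $\gamma_+$, and one ending in $E$ ends with $\gamma_-$. Since $y\ge0$, a bang arc adjacent to a contact is $\gamma_-$.

A component with both ends in $E$ would be $\gamma_+\gamma_-$, which Lemma 2.2 excludes. This proves 1, and 2 follows from the same list. By Lemma 2.2 again, a component going from a contact to $E$ is a single arc $\gamma_-$. A component joining two contacts is $\gamma_-\gamma_+\gamma_-$. No component starts at the corner, where both bang arcs are inadmissible. ∎

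We call the excursions of item 3 *standard*.

## 3. The model problem

Rescale $(s,y,z)$ by $(\beta,\beta^2,\beta)$ and divide $J$ by $a\beta^3$. The rescaled data depend smoothly on $\beta$ up to $\beta=0$. For $\beta=0$ we obtain
$$
\min\int_0^1\Big(y-\frac\kappa a z^2\Big)ds,\quad y'=z,\quad -B\le z'\le A,\quad y\ge0,\quad z\le bs, \tag{P$_0$}
$$
with contacts at $0$ and $1$. By homogeneity, Proposition 2.3 applies to this problem at every scale when $K>0$.

### 3.1. The gain of an excursion

On a standard excursion over $(\alpha,\beta)$, the function $z$ rises from $0$ to $e$ with slope $A$, follows $z=bs$ up to $v$, falls to $-n$ with slope $-B$, and returns to $0$ with slope $A$.

If the line $z=bs$ is not reached, then $e=v=n=(\beta-\alpha)/(2\omega)$. This happens exactly when $\alpha/\beta>r_1:=(\theta-1)/(\theta+1)$. Otherwise
$$
\alpha=\omega(\theta-1)e,\qquad \beta=\omega(\theta v+n),\qquad n^2=\theta v^2-(\theta-1)e^2, \tag{5}
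$$
the last relation being $\int z=0$. Put $\xi=e/v\in[0,1]$ and $\zeta=n/v=\sqrt{\theta-(\theta-1)\xi^2}$. Then $\alpha/\beta=(\theta-1)\xi/(\theta+\zeta)$ increases from $0$ to $r_1$. So each interval $(\alpha,\beta)$ carries exactly one standard excursion. We denote its cost by $-G(\alpha,\beta)$.

To compute $G$, use $\tau=s+z/B$, which is constant on $\gamma_+$. Integration by parts gives $\int y\,ds=-\int\tau z\,d\tau+\frac1{2B}\int z^2ds$. By (1),
$$G=\int\tau z\,d\tau+\omega K\int z^2\,ds .$$
In case (5), $\tau/\omega$ equals $(\theta-1)e+z$, $\theta z$ and $\theta v+n+z$ on the three other arcs. Therefore
$$
\frac{G}{\omega^2}=\frac{\theta(\theta+K)}3v^3-\frac\theta2vn^2+\frac{2K-1}6n^3-\frac{(\theta-1)(2K+2\theta-1)}6e^3 . \tag{6}
$$
Taking $e=v=n$, and using that the cost is invariant under translation, we get
$$
G(\alpha,\beta)=\frac{2K-1}{24\,\omega}(\beta-\alpha)^3\qquad\text{for }\alpha/\beta\ge r_1 . \tag{7}
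$$

**Lemma 3.1.** *Let $K>1/2$ and $K\ne K_+$. The function $G(r,1)/(1-r^3)$ attains its maximum $C_*>0$ on $[0,1)$ at a unique point $r_*$.*

1. *If $K<K_+$, then $0<r_*<r_1$.*
2. *If $K>K_+$, then $r_*=0$ and $G(r,1)\le G(0,1)-cr^2$ for small $r$.*

*Proof.* By (7), the function is positive near $1$ and tends to $0$ there. So the maximum exists. Its maximizers are the points of $[0,1)$ that maximize $G(r,1)+C_*r^3$. The derivative of the latter is $r^2(3C_*-\psi(r))$, where $\psi(r):=-G_\alpha(r,1)/r^2$.

Let $Q=(K+\theta)v-Kn$. Differentiating (6) and using $\theta v\,dv=(\theta-1)e\,de+n\,dn$, we find
$$dG=\omega n\,(Kv-\tfrac n2)\,d\beta-\omega e\,\big[(K+\theta-\tfrac12)e-Q\big]\,d\alpha .$$
Hence, for $r\le r_1$,
$$
\omega(\theta-1)^2\psi=K+\theta-\frac12-\frac{K+\theta-K\zeta}{\xi},\qquad
\omega(\theta-1)^2\frac{d\psi}{d\xi}=\frac{K+\theta-K\theta/\zeta}{\xi^2}.
$$
For $r\ge r_1$, the function $\psi=(2K-1)(1-r)^2/(8\omega r^2)$ is strictly decreasing. The two expressions agree at $r_1$.

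The numerator $K+\theta-K\theta/\zeta$ decreases strictly with $\xi$. At $\xi=0$, both it and $K+\theta-K\zeta$ equal $(\sqrt\theta-1)(K_+-K)$.

If $K<K_+$, then $\psi$ increases strictly from $-\infty$ on some $(0,r_m]$, with $r_m\le r_1$, and decreases strictly afterwards. So $0$ is not a maximizer. Moreover, $3C_*-\psi$ passes from positive to negative values at most once, and only in $(0,r_m)$.

If $K>K_+$, then $\psi$ decreases strictly on $(0,1)$, so there is no interior maximizer. Also $\psi\ge c/r$ near $0$, which gives the last inequality. ∎

### 3.2. The optimal solution

**Proposition 3.2.** *Let $K>1/2$ and $K\ne K_+$. Problem $(\mathrm P_0)$ has the value $-C_*$ and a unique solution $y_*$. If $K<K_+$, it consists of the standard excursions over $(r_*^{k+1},r_*^k)$, $k\ge0$. If $K>K_+$, it is the standard excursion over $(0,1)$.*

*Proof.* A solution exists by compactness. Its excursions $(\alpha_i,\beta_i)$ are standard, and the integrand vanishes outside them. So the opposite of its cost is
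$$\sum_iG(\alpha_i,\beta_i)\le C_*\sum_i(\beta_i^3-\alpha_i^3)\le C_* .$$
The stated trajectory achieves equality. Equality forces $\alpha_i=r_*\beta_i$ for all $i$, and forces the intervals to fill $[0,1]$ up to a null set. If $r_*=0$ there is a single interval. If $r_*>0$ the intervals have equal lengths in the variable $\log s$, so they are the stated ones. ∎

## 4. Local time minimal synthesis

For $0\le\alpha<\beta\le\delta$, let $\mathcal P(\alpha,\beta)$ be the problem of Lemma 1.2 with contacts at $\alpha$ and $\beta$, and let $V(\alpha,\beta)$ be its value. It has solutions by Filippov's theorem, since $y\equiv0$ is admissible. Every admissible trajectory satisfies $z=O(\beta-\alpha)$ and $y=O((\beta-\alpha)^2)$.

### 4.1. Optimality of the boundary arc

**Proposition 4.1.** *If $K<1/2$, then $y\equiv0$ is the only solution of $\mathcal P(\alpha,\beta)$.*

*Proof.* Let $A'=A+C\delta$ and $B'=B+C\delta$, so that $-B'\le z'\le A'$. Put $\kappa'=\frac1{2A'}+\frac1{B'}$. We first prove the Landau–Kolmogorov type inequality $\int y\ge\kappa'\int z^2$.

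On a component of $\{z>0\}$, let $y$ rise from $y_0$ to $y_0+h$, and put $Y=y-y_0$. Then $z^2\le\min(2A'Y,\,2B'(h-Y))$ and
$$\int(y-\kappa'z^2)\,ds\ge\int_0^h\Big(\frac Yz-\kappa'z\Big)dY .$$
The last integrand decreases with $z$. The largest possible $z$ describes one half of a symmetric three-arc excursion with slopes $A',-B',A'$. For that profile the integral vanishes, by (7) with $K=1/2$. The components of $\{z<0\}$ are treated by reflection, and the inequality follows.

By (1), $K<1/2$ means $\kappa<a(\frac1{2A}+\frac1B)$. Hence $J\ge(a-C\delta)\int y-(\kappa+C\delta)\int z^2\ge c\int z^2$. ∎

### 4.2. Separation of the contacts

Assume now $K>1/2$. Take a model trajectory with contacts at $\alpha$ and $\beta$, and multiply it by $1-N\delta$, where $N$ is a large constant. The result is admissible for $\mathcal P(\alpha,\beta)$, because $g=bs+O(s^2)$ along it. Its cost is $a$ times the model cost, up to $O(\delta(\beta-\alpha)^3)$.

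Apply this to a single excursion occupying the last fraction $1-r_1$ of the interval. By (7),
$$
-C(\beta-\alpha)^3\le V(\alpha,\beta)\le-c(\beta-\alpha)^3 . \tag{8}
$$
Fix $\varepsilon_0>0$ so small that $\varphi<0$ holds automatically on $[\alpha,(1+2\varepsilon_0)\alpha]$ after a contact at $\alpha>0$.

**Lemma 4.2.** *There is $h_0>0$ such that any two contacts $\sigma<\sigma'$ of a solution of $\mathcal P(\alpha,\beta)$ satisfy $\sigma'-\sigma\ge h_0(\sigma-\alpha)$. If $\beta\le(1+\varepsilon_0)\alpha$, they also satisfy $\sigma'-\sigma\ge h_0(\beta-\sigma')$.*

*Proof.* Put $\ell=\sigma-\alpha$. We may assume $\sigma'-\sigma\le\ell$. Let $s_0=\alpha$ if $\sigma\le(1+\varepsilon_0)\alpha$, and $s_0=0$ otherwise. Then $\ell\le\sigma-s_0\le C\ell$. With $h=(\sigma'-\sigma)/(\sigma-s_0)\le1$, define
$$\tilde s=s_0+(1+h)(s-s_0),\qquad \tilde y(\tilde s)=(1-N\delta h)(1+h)^2\,y(s),\qquad s\in[\alpha,\sigma].$$
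Extended by zero on the left, $\tilde y$ is defined on $[\alpha,\sigma']$.

We check that it is admissible when $N$ is large and $N\delta\le1$. Corresponding points of the two curves are $O(\delta h)$ apart, uniformly in $N$, and $\tilde y''=(1-N\delta h)y''$. So the control bounds hold. If $s_0=\alpha$, the constraint $\varphi\le0$ is automatic. If $s_0=0$, then $y=O(s^2)$ gives
$$g(\tilde s,\tilde y)=(1+h)g(s,y)+O(hs^2),\qquad \tilde z\le(1+h)g(s,y)-N\delta h\,bs/2,$$
so the constraint holds again.

By the form of $L$ and by (8),
$$V(\alpha,\sigma')\le(1+h)^3V(\alpha,\sigma)+O(\delta h\ell^3)\le V(\alpha,\sigma)-c(\sigma'-\sigma)\ell^2 .$$
By optimality, $V(\alpha,\sigma')=V(\alpha,\sigma)+V(\sigma,\sigma')\ge V(\alpha,\sigma)-C(\sigma'-\sigma)^3$. This proves the first inequality. The second follows in the same way, by dilating the part on $[\sigma',\beta]$ about $\beta$. ∎

**Lemma 4.3.** *Let $K\ne K_+$, and let $y_k$ solve $\mathcal P(\alpha_k,\beta_k)$, where $\beta_k\to0$ and $\alpha_k/\beta_k\to0$. Then $y_k$ ends with an excursion. After rescaling by $\beta_k$, this excursion and its junction times converge to those of the standard excursion over $(r_*,1)$.*

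*Proof.* Extend $y_k$ by zero to $[0,\beta_k]$ and rescale. A subsequence converges in $C^1$ to an admissible trajectory of $(\mathrm P_0)$.

There are model trajectories on $[\alpha_k/\beta_k,1]$ whose costs tend to $-C_*$. If $r_*>0$, truncate $y_*$ at a contact. If $r_*=0$, take one standard excursion. Transferring these to $\mathcal P(\alpha_k,\beta_k)$ as above shows that the limit has cost at most $-C_*$. By Proposition 3.2 the limit is $y_*$.

By Lemma 4.2, there is a last contact $\sigma_k<\beta_k$, and along a subsequence $\sigma_k/\beta_k\to r<1$. The excursion over $(\sigma_k,\beta_k)$ is standard. So on $(r,1)$ the limit of $z$ has the successive slopes $A,b,-B,A$, on possibly empty intervals, and there are contacts at both ends. It follows that $y_*>0$ on $(r,1)$. Thus $(r,1)$ is the last excursion of $y_*$, which identifies $r$ and the limits of the junction times. ∎

### 4.3. Classification

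**Theorem 4.4.** *Let $\bar x$ be a corner satisfying $\mathbf A_1$–$\mathbf A_3$, with time oriented so that $F_1\cdot c_1<0$. Let $x_f\neq\bar x$ be an admissible point of $\Gamma$ close enough to $\bar x$. The optimal trajectories from $\bar x$ to $x_f$ are as follows.*

1. *If $K<1/2$, the only one is $\gamma_{c_2}$.*
2. *If $1/2<K<K_+$, each one has infinitely many contacts. The positive contact times form a sequence $t_f=t_0>t_1>\cdots\to0$, and $t_{k+1}/t_k\to r_*\in(0,1)$. On every $[t_{k+1},t_k]$ the trajectory is $\gamma_-\gamma_{c_1}\gamma_+\gamma_-$, with four arcs of positive length.*
3. *If $K>K_+$, each one is $\gamma_{c_1}\gamma_+\gamma_-$.*

*Moreover, suppose $0<K<1/2$ or $K>K_+$. Then there are a neighborhood of $\bar x$ and an integer $N_0$ such that every optimal trajectory in this neighborhood, whatever its end points, consists of at most $N_0$ bang and boundary arcs.*

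*Proof.* Item 1 is Proposition 4.1.

For item 2, apply Lemma 4.3 with $\alpha_k=0$. For all small $\beta$, every solution of $\mathcal P(0,\beta)$ ends with an excursion over $(\sigma,\beta)$, where $\sigma/\beta$ is close to $r_*$. Since $0<r_*<r_1$, we have $\sigma>0$ and the four arcs are present. The restriction to $[0,\sigma]$ solves $\mathcal P(0,\sigma)$, so the argument repeats indefinitely. The ratios tend to $r_*$ by Lemma 4.3, and $t=s+O(s^3)$.

Now let $K>K_+$. We claim that there is a constant $R$ such that, for small $\delta$,
$$
\text{every contact }\sigma<\beta\text{ of a solution of }\mathcal P(\alpha,\beta)\text{ satisfies }\sigma\le R\alpha . \tag{9}
$$
Consider the problem rescaled by a small factor $\rho\ge0$, and a small $r\ge0$. Starting from a contact at $r$, follow $\gamma_-$ until $\varphi=0$, then $\gamma_{c_1}$, $\gamma_+$ and $\gamma_-$, so as to reach a contact at $1$. The entry time is a smooth function of $(r,\rho)$ by (2). So are the last two junction times $s_1<s_2$, by the implicit function theorem: at $(r,\rho)=(0,0)$ the relevant determinant is $\pm(B+b)(A+B)(s_2-s_1)\ne0$. This defines an admissible excursion with a smooth cost $j(r,\rho)$, and $j(r,0)=-G(r,1)$.

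At its entry time, this excursion differs from the one with $r=0$ by $O(r^2)$ in state and in cost. Hence $j_r(0,\rho)=0$. Lemma 3.1 gives $j_{rr}(0,0)>0$. Therefore, near $(0,0)$,
$$cr^2\le j(r,\rho)-j(0,\rho)\le Cr^2 .$$

Suppose $\sigma>R\alpha$, let $\sigma'$ be the next contact, and put $r=\sigma/\sigma'$. If $R$ is large and $\delta$ small, Lemma 4.3 shows that $r$ is small and that the excursion over $(\sigma,\sigma')$ is the one just constructed, with $\rho=\sigma'$. Replace the trajectory on $[\alpha,\sigma']$ by the single excursion starting at $\alpha$. By (8), the rescaled cost decreases by at least
$$cr^2-Cr^2/R^2-Cr^3>0 .$$
This contradiction proves (9). With $\alpha=0$, (9) and Proposition 2.3 give item 3.

It remains to bound the number of arcs. By Proposition 2.3, a trajectory without contacts has at most seven arcs. The same holds for the parts before the first contact $\alpha$ and after the last contact $\beta$. If $0<K<1/2$, the part on $[\alpha,\beta]$ is a boundary arc.

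If $K>K_+$, it suffices to bound the number of contacts, and by (9) only those in $[\alpha,R\alpha]$ matter. In $[(1+\varepsilon_0)\alpha,R\alpha]$, their distances to $\alpha$ grow at least by the factor $1+h_0$, so their number is bounded. Let $\beta'$ be the last contact in $[\alpha,(1+\varepsilon_0)\alpha]$. The two inequalities of Lemma 4.2, applied on $[\alpha,\beta']$, show that the contacts there are at least $h_0(\beta'-\alpha)/(2+h_0)$ apart. So their number is bounded too. ∎

**Remark 4.5.** In case 2, neither constraint produces chattering on its own near $\bar x$. Without $c_2$, the proof of Proposition 2.3 gives at most seven arcs. Without $c_1$, both inequalities of Lemma 4.2 always hold and bound the number of contacts, and Lemma 2.1 applies between them.

## 5. Structural stability

### 5.1. An open set of chattering problems

In Theorem 4.4, the chattering trajectories start at the corner. We now show that, for an open set of end points, optimality forces the trajectory through it.

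Let $\mathcal D$ be the set of smooth quadruples $(F_0,F_1,c_1,c_2)$ with $F_1\cdot c_2\equiv0$, with the topology of $C^\infty$ convergence on compact sets. Since $b\ne0$, the curve $\Gamma$ is transverse to $\{c_1=0\}$. So the corner persists under perturbation, and its invariants and normal coordinates vary continuously.

All the constants above are locally uniform in $\mathcal D$. The proof of Lemma 4.3 is unchanged if the data depend on $k$ and converge. Hence item 2 of Theorem 4.4 holds on a piece of $\Gamma$ of locally uniform length.

**Theorem 5.1.** *Let $\bar x$ be a corner satisfying $\mathbf A_1$–$\mathbf A_3$ and $1/2<K<K_+$. There are nonempty open sets $U_0,U_f\subset\mathbb R^3$, as close to $\bar x$ as desired, and a neighborhood $\mathcal N$ of the data in $\mathcal D$, with the following property. For all data in $\mathcal N$ and all $(x_0,x_f)\in U_0\times U_f$, problem (P) has a solution. Every solution passes through the perturbed corner, and chatters there as in item 2 of Theorem 4.4.*

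*Proof.* Fix a small $\rho>0$, specified in Step 3, and then a small $\delta$.

*Step 1: the end points.* Let $y_1$ be the arc $\gamma_{c_1}$ through $\bar x$. Let $x_-$ be its point at $s=-\delta$, and put $x_+=(\rho\delta,0,0)$. An admissible trajectory from $x_-$ to $x_+$ satisfies $y'\le g(s,y)$ and $y(0)\ge0=y_1(0)$. By comparison, it equals $y_1$ on $[-\delta,0]$. So every optimal trajectory from $x_-$ to $x_+$ follows $y_1$ to the corner and then chatters. Call the minimum time $T$.

Define $x_\pm$ and $T$ in the same way for perturbed data. Then $T$ is upper semicontinuous at the given data. Indeed, the part $s\ge0$ of a minimizer, multiplied by a constant slightly less than $1$, is admissible for all data close enough.

A short arc $\gamma_-$, followed forward from $x_+$ or backward from $x_-$, enters the open set $\{c_1<0,\ c_2<0\}$. The Lie algebra rank condition holds there. By Krener's theorem [9], some composition of three arbitrarily short bang arcs has rank three as a function of their lengths.

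So, for each $h>0$, there are nonempty open subsets $U_0^h,U_f^h$ of this set with the following property. Every point of $U_0^h$ can be steered admissibly to $x_-$, and $x_+$ to every point of $U_f^h$, in time less than $h$. The rank condition is stable. After shrinking the sets, the property therefore holds for all data in a neighborhood $\mathcal N^h$. For these data and end points, solutions exist by Filippov's theorem and last at most $T+2h$.

*Step 2: existence of contacts.* Suppose the theorem is false. Then, along a sequence $h\to0$, there are data converging to the given ones and solutions $y_h$ which violate the conclusion. A subsequence converges to an optimal trajectory from $x_-$ to $x_+$.

This limit chatters, so the number of arcs of $y_h$ cannot stay bounded. By Proposition 2.3, $y_h$ has at least two contacts for small $h$. Let $s_c\ge0$ be the first. If $s_c=0$, Theorem 4.4 applies between the corner and a later contact, contrary to the choice of $y_h$. Hence $0<s_c\le\rho\delta+o(1)$.

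*Step 3: an improving variation.* Apply Proposition 2.3 before $s_c$. On $[-\delta,0]$ the limit has $y_1''=b+O(\delta)$, so each of the at most six bang arcs meets this interval in a set of length $o(1)$. Thus $y_h$ has a boundary arc from $-\delta+o(1)$ to some $s_1\ge-o(1)$. It continues with $\gamma_+$ on $[s_1,s_2]$ and $\gamma_-$ on $[s_2,s_c]$. Fix $h$ so small that $s_1\geq-\delta/6$ and $s_c-s_1\le2\rho\delta$. We modify $y_h$ in three places.

- At $s=-\delta/2$, leave the boundary along $\gamma_+$ for a small length $\ell$, and return along $\gamma_-$. This lowers $y$ by an amount $m$ of order $\ell^2$. The cost changes by $-L_zm+O(\ell^3)$, where $L_z=\kappa b\delta+O(\delta^2)>0$ up to a term that vanishes with $h$. So the change is at most $o(m)$.
- Follow the lowered boundary arc. There $y$ is lower by $(1+O(\delta))m$, and $L_y+L_zg_y$ is close to $a$. The length is at least $\delta/3$, so the cost changes by at most $-a\delta m/4+o(m)$.
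- Move $s_1$ and $s_2$ so as to land on the original final arc $\gamma_-$. This is possible by the implicit function theorem. To first order, the variation $Y$ of $y$ goes monotonically from $-(1+O(\delta))m$ at $s_1$ to $0$ at $s_2$. So $|Y|\le2m$ and $\int|Y'|\le2m$. On this interval $L_z=O(\rho\delta)$, because of the contact at $s_c$. The cost changes by at most $C\rho\delta m+o(m)$, with $C$ independent of $\rho$.

The new trajectory is admissible for small $\ell$, by (2) and because $y_h>0$ on $[-\delta/2,s_2]$. If $\rho<a/(4C)$, it is strictly faster than $y_h$. This contradiction ends the proof. ∎

### 5.2. Application to a quadratic system

Consider
$$
\dot x_1=2u,\qquad \dot x_2=x_3+k(x_1-x_2)^2,\qquad \dot x_3=x_1-x_2,\qquad x_1\le1,\quad x_3\le1 .
$$
As in [6], the drift is quadratic, the control acts on $x_1$ only, and the bounds are on $x_1$ and $x_3$.

At the corner $(1,1,1)$ we have $\nu=2$, $u_1=0$, $u_2=1/2$ and $\bar p=dx_2$. Moreover $H_{001}=4k+2$ and $H_{101}=-8k$. Hence $\Lambda=4$, $\theta=3/2$ and $K=3(2k-1)/8$. Theorem 5.1 applies when
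$$\tfrac76<k<\tfrac92+2\sqrt6 .$$
Here $F_1\cdot c_1>0$, so the chattering precedes the corner. For $k=2$, evaluating (5) and (6) gives $r_*\approx0.12$. The chattering survives every small smooth perturbation of the drift, and every small change of the two bounds.

**Remark 5.2.** On the open set of Theorem 5.1, no shooting function with finitely many bang and boundary arcs describes an optimal trajectory.

Homotopy meets the same obstacle. In case 2 of Theorem 4.4, keep the end points and relax the first constraint to $c_1\le\varepsilon$. As $\varepsilon\downarrow0$, every limit of optimal trajectories is optimal for $\varepsilon=0$, so the number of arcs tends to infinity.

Truncation is nevertheless accurate. By (8), keeping the $k$ largest excursions and replacing the others by $\gamma_{c_2}$ loses a time $r_*^{3k+o(k)}$.

## 6. Conclusion

Near an elliptic corner satisfying $\mathbf A_1$–$\mathbf A_3$, the invariants $K$ and $\theta$ decide whether optimal trajectories have a bounded number of arcs, except at the values $K=1/2$ and $K=K_+$, which we have not treated. In the window $1/2<K<K_+$, chattering is optimal and structurally stable. A finite arc structure is therefore not a generic property of problems of the form (P).

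The vehicle of [6] is not affected. There $F_{101}=0$, so the elliptic case does not occur, and the current is constant along the speed boundary, so there is no transverse corner. For other models, Definition 1.1 gives a test to apply at each corner before choosing a shooting structure. Uniqueness of the chattering solution is proved here for the model problem only.
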